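# Nearly optimal oracle inequalities for linear estimators in Gaussian regression models and inverse problems with partly unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ linear estimators in the Gaussian model $y=X\beta+Rz$. The design is arbitrary. The covariance $RR^T$ is only known to lie in a convex class whose elements, once normalized, are comparable within a factor $\kappa$. We characterize the attainable oracle inequalities with exponential deviations, up to a factor $1+1/k$ in the bound, a factor $\kappa$ in the scale of the deviations, and a remainder of $k\log(2M)$ times that scale. Here $k\ge1$ is any integer. The characterization involves only Gaussian laws and affine rules. With the same losses, every such inequality that some estimator satisfies is satisfied by an estimator built from affine rules and quadratic penalties.

We deduce optimal leading constants, optimality being understood among inequalities with remainder $o(n)$. For white noise of unknown level, and smoothers $\Psi_m$ with $\|I-\Psi_m\|_{\rm op}\le1$ that include zero, the constant is $n/\min_m\|I-\Psi_m\|_F^2$. For a covariance known only up to a factor $\kappa$, the worst-case constant is $\kappa$ in regression, and is of order $1+(\kappa-1)\,\mathrm{cond}(X)$ in full-rank inverse problems.

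## Summary of the main results

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\langle A,B\rangle=\operatorname{tr}(AB^T)$. The order on symmetric matrices is $\preceq$, the pseudo-inverse of $X$ is $X^\dagger$, and KL is the Kullback–Leibler divergence.

We observe $y\sim N(X\beta,\Sigma)$ in $\mathbf R^n$, where $\beta\in\mathbf R^p$ and $\Sigma\in\mathcal C$ are both unknown. Linear estimators $\Psi_1y,\dots,\Psi_My$ of $\beta$ are given, with quadratic risks $\mathcal R_m(\beta,\Sigma)$. Let $\mathcal C$ be a convex set of positive definite matrices. Let $s$ be a positive affine function on $\mathcal C$ such that the matrices $\Sigma/s(\Sigma)$ are within a factor $\kappa$ of one another.

Suppose that some estimator $\hat\beta$, of any form, satisfies
$$\mathbb E\exp\Big\{\frac{\|\hat\beta-\beta\|^2-a\min_m\mathcal R_m-\rho}{s(\Sigma)}\Big\}\le1\qquad\text{for all }\beta,\Sigma .$$
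Theorem 1 then constructs, for each integer $k\geq 1$, an estimator $\tilde\beta$ such that, with probability at least $1-e^{-u}$,
$$\|\tilde\beta-\beta\|^2\le\Big(1+\frac1k\Big)\Big\{a\min_m\mathcal R_m+\rho+\kappa s(\Sigma)\big(k\log(2M)+u\big)\Big\}.$$
Nothing is assumed on the rank or the conditioning of $X$, or on the $\Psi_m$.

The construction does not use $\hat\beta$. It needs only a necessary condition for the existence of $\hat\beta$, which concerns a statistician who is told the mean and covariance of $y$ and answers with an affine rule. One can therefore prove new oracle inequalities by solving that simpler problem.

Theorem 2 treats bounds on the expected loss in the same way, up to $o(n)$, when $X=I_n$, the smoothers are bounded and $\log M=o(n)$. Theorems 3 and 4 give the constants announced in the abstract.

## 1. Introduction

We work in the correlated linear model
$$y=X\beta+Rz,\qquad z\sim N(0,I_n),\qquad \Sigma=RR^T. \tag{1.1}$$
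Bechar [4] studied the choice among arbitrary linear estimators in this model, such as Tikhonov regularizations and linear filters. He distinguished two frameworks.

1. **The regression framework**, in which the loss is $\|X\hat\beta-X\beta\|^2$.
2. **The inverse problem framework**, in which the loss is $\|\hat\beta-\beta\|^2$.

His penalized criterion follows Birgé and Massart [7]. It requires knowledge of $R$ and, in the second framework, a linear identifiability condition. His conclusion asks how the penalty should be changed when $R$ is unknown, and whether identifiability is needed.

Without these assumptions, different pairs of a prior on $\beta$ and a matrix $R$ can produce the same law of $y$. The best leading constant may then exceed one, and it depends on the design, the noise class and the estimators. The questions are to find this constant and to attain it.

For white noise of known level the theory is well developed. Inequalities with leading constant one were obtained in [13, 9], and Bellec [5] obtained the optimal remainder for general affine estimators. Peng [15] treats their convex and linear aggregation. For an unknown level there are the selection rules of Baraud, Giraud and Huet [2, 3], the mixtures of Giraud [11], the minimal penalties of Arlot and Bach [1], and the bounds under a misspecified variance in [5]. Gendre [10] considers heteroscedastic noise. These works analyse particular procedures. To our knowledge, none identifies the best leading constant when ignorance of the noise forces it above one.

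The closest work on optimality for a given problem is that of Juditsky and Nemirovski [12a]. For finite unions of convex compact signal sets, they combine estimators by pairwise tests, in the tradition of [6]. Their Gaussian scheme has known noise. They obtain optimality within an absolute factor, after a logarithmic increase of the sample size. Here the factor is arbitrarily close to one and the covariance is unknown. The size of the covariance class does not enter the bound, so the class may have $n(n+1)/2$ free parameters although only one vector is observed.

Several ingredients are borrowed. Gaussian laws are least favourable in the work of Pinsker [16], and in robust filtering under an entropy constraint [14]. Quadratic test statistics designed by convex programming appear in [12b]. The Laplace transform of a Gaussian quadratic form is the main tool of [4]. The sampling argument in Lemma 1 is Maurey's [17].

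The new steps are three. We compare $k+1$ models at a time instead of two. We obtain the penalties for these comparisons as Lagrange multipliers. And we replace any mixture of noise covariances by a single covariance at a dimension-free cost (Lemma 2).

Section 2 describes the bounds under study and Section 3 states the main theorem. Section 4 computes the cost of not knowing $R$ in two cases. The proofs are in the appendix section.

## 2. Collection of requirements on an estimator

### 2.1. Definition

An oracle inequality is a list of bounds that one estimator has to satisfy together. We consider $N$ such *requirements*. Requirement $i$ consists of:

- an $n\times p$ design $X_i$ and a $d\times p$ matrix $T_i$, the quantity to estimate being $T_i\beta$;
- a nonempty convex set $\mathcal C_i$ of positive definite $n\times n$ matrices;
- a bound $q_i(\beta,y,\Sigma)$, which is the sum of a polynomial of degree at most two in $(\beta,y)$ and an affine function of $\Sigma$;
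- a scale $s_i(\Sigma)$, which is a positive affine function on $\mathcal C_i$.

We assume throughout that, for some $\kappa\ge1$,
$$\frac{\Sigma}{s_i(\Sigma)}\preceq\kappa\,\frac{\Sigma'}{s_i(\Sigma')}\qquad\text{for all } i\text{ and all }\Sigma,\Sigma'\in\mathcal C_i. \tag{2.1}$$
Write $\mathbb E_{i,\beta,\Sigma}$ for the expectation under $y\sim N(X_i\beta,\Sigma)$. A measurable estimator $\hat t:\mathbf R^n\to\mathbf R^d$ *meets the requirements* if
$$\mathbb E_{i,\beta,\Sigma}\exp\Big\{\frac{\|\hat t(y)-T_i\beta\|^2-q_i(\beta,y,\Sigma)}{s_i(\Sigma)}\Big\}\le1
\quad\text{for all } i,\ \beta\in\mathbf R^p,\ \Sigma\in\mathcal C_i. \tag{2.2}$$

**Remark 1.** Inequality (2.2) implies that the loss exceeds $q_i+s_iu$ with probability at most $e^{-u}$, for every $u\ge0$. Conversely, this deviation bound implies (2.2) with $(q_i+2s_i\log2,\ 2s_i)$ in place of $(q_i,s_i)$. So (2.2) is the usual deviation form of an oracle inequality, with the same leading constant.

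### 2.2. Oracle inequalities for linear estimators

Take $N=M$, $X_m=X$ and $T_m=I_p$. The risk
$$\mathcal R_m(\beta,\Sigma)=\|(\Psi_mX-I_p)\beta\|^2+\operatorname{tr}(\Psi_m\Sigma\Psi_m^T)$$
has the required form. So does $q_m=a_m\mathcal R_m+\rho_m$, and so does the same expression with the realized loss in place of the risk. The choice $T_m=X$ gives the regression framework.

Remainders and scales may depend on $m$, as is natural in ill-posed problems. A design known only to lie in a finite list is handled by using one requirement for each pair of a design and an estimator.

### 2.3. Classes of noise

Condition (2.1) holds with $\kappa=1$ for a known covariance. It also holds with $\kappa=1$ for $\mathcal C=\{\sigma^2\Sigma_0:\sigma>0\}$, with $s$ proportional to $\sigma^2$.

With a constant scale, it holds for every convex subset of $\{\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0\}$. This covers independent errors with arbitrary variances in $[\sigma^2,\kappa\sigma^2]$, and stationary errors whose spectral density lies between two fixed levels of ratio $\kappa$.

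## 3. Data-driven estimation for linear regression and linear inverse problems

Fix an integer $k\ge1$ and put $r=k+1$. A *tuple* is an element $\mathbf i=(i_1,\dots,i_r)$ of $\{1,\dots,N\}^r$.

### 3.1. The Gaussian condition

A *Gaussian configuration* for requirement $i$ is a pair $(\Pi,\Sigma)$. Here $\Sigma\in\mathcal C_i$, and $\Pi$ is a Gaussian law of $(\beta,y)$ under which the conditional covariance of $y$ given $\beta$ is nonsingular. The law of $\beta$ may be degenerate. The *cost* of the configuration is
$$\mathcal J=\mathbb E_\Pi\,\mathrm{KL}\big(\Pi(\cdot\mid\beta),\,N(X_i\beta,\Sigma)\big).$$
A configuration of cost zero is model (1.1) with a Gaussian prior.

**Condition (G).** For every tuple $\mathbf i$, and all Gaussian configurations $(\Pi_l,\Sigma_l)$ for $i_l$ that give $y$ the same law, there is an affine map $B$ such that
$$\sum_{l=1}^r\Big\{\mathbb E_{\Pi_l}\big[\|B(y)-T_{i_l}\beta\|^2-q_{i_l}(\beta,y,\Sigma_l)\big]-s_{i_l}(\Sigma_l)\,\mathcal J_l\Big\}\le0. \tag{3.1}$$

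The map $B$ may depend on all $r$ configurations, and in particular on the mean and covariance of $y$. Every term of (3.1) is an explicit function of means and covariances.

### 3.2. The penalized criterion

A *penalized affine rule* for the tuple $\mathbf i$ consists of an affine map $B_{\mathbf i}:\mathbf R^n\to\mathbf R^d$ and polynomials $\mathrm{pen}_{\mathbf i,1},\dots,\mathrm{pen}_{\mathbf i,r}$ of degree at most two, with two properties. First,
$$\sum_{l=1}^r\mathrm{pen}_{\mathbf i,l}(y)\ge0\qquad\text{for all }y. \tag{3.2}$$
Second, for all $l$, all $\beta$ and all $\Sigma\in\mathcal C_{i_l}$,
$$\mathbb E_{i_l,\beta,\Sigma}\exp\Big\{\frac{\|B_{\mathbf i}(y)-T_{i_l}\beta\|^2+\mathrm{pen}_{\mathbf i,l}(y)-q_{i_l}}{\kappa\,s_{i_l}}\Big\}\le1. \tag{3.3}$$
These are convex constraints on finitely many coefficients, and they do not involve the observed data.

Given one such rule for each tuple, put
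$$\psi_i(t)=\max_{(\mathbf i,l):\,i_l=i}\big\{\|B_{\mathbf i}(y)-t\|^2+\mathrm{pen}_{\mathbf i,l}(y)\big\},$$
$$\mathrm{Crit}(x)=\max_{i\le N}\ \sup_{t\in\mathbf R^d}\Big\{\frac{k}{k+1}\|x-t\|^2-\psi_i(t)\Big\}. \tag{3.4}$$
The function Crit is finite and strongly convex. We call its minimizer $\tilde t=\tilde t(y)$ the penalized estimator. In general it is not one of the $\Psi_my$.

**Theorem 1.** *Consider $N$ requirements satisfying (2.1), and any integer $k\ge1$.*

*(a) If some estimator meets the requirements, then (G) holds.*

*(b) If (G) holds, then every tuple has a penalized affine rule.*

*(c) If every tuple has a penalized affine rule, then for all $i$, $\beta$ and $\Sigma\in\mathcal C_i$,*
$$\mathbb E_{i,\beta,\Sigma}\exp\Big\{\frac{\frac k{k+1}\|\tilde t-T_i\beta\|^2-q_i}{\kappa s_i}\Big\}\le(2N)^k. \tag{3.5}$$
*In particular, for $u\ge0$, with probability at least $1-e^{-u}$,*
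$$\|\tilde t-T_i\beta\|^2\le\Big(1+\frac1k\Big)\Big\{q_i+\kappa s_i\big(k\log(2N)+u\big)\Big\}, \tag{3.6}$$
*and (3.6) holds in expectation with $u=0$.*

The proof is in Appendix 1.

### 3.3. Counterpart for risk bounds in the regression framework

Theorem 1 compares $\tilde t$ with estimators that have exponential deviations. In a well-posed problem the comparison extends, at a larger cost, to estimators for which only the expected loss is controlled.

**Theorem 2.** *Let $X=I_n$, let $\mathcal C$ be a convex subset of $\{I_n\preceq\Sigma\preceq\kappa I_n\}$, and let $\|I_n-\Psi_m\|_{\rm op}\le1$ for all $m$. Suppose that, for some $a\ge1$ and $\rho\ge0$, an estimator satisfies*
$$\mathbb E\|\hat\beta-\beta\|^2\le a\min_m\mathcal R_m+\rho\qquad\text{for all }\beta\in\mathbf R^n,\ \Sigma\in\mathcal C.$$
*Then for each $\delta\in(0,1)$ there is a penalized estimator $\tilde\beta$ of the form (3.4) such that, for all these $\beta$ and $\Sigma$,*
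$$\mathbb E\|\tilde\beta-\beta\|^2\le(1+\delta)^4\big(a\min_m\mathcal R_m+\rho\big)+C\big(\delta n+\delta^{-5}\log(2M)\big).$$
*The constant $C$ depends only on $a$ and $\kappa$.*

For fixed $a$ and $\kappa$ and $\log M=o(n)$, the loss is thus a factor $1+o(1)$ and a term $o(n)$.

### 3.4. Comments on the penalties

**The best constant need not be known.** Take $q_m=a\mathcal R_m+\rho_m$, with the remainders and scales fixed. The constraints (3.2)–(3.3) are jointly convex in $a$ and in the rules. By Theorem 1, they are feasible for every $a$ that any estimator attains in (2.2). Minimizing $a$ under them therefore gives a lower bound on the best constant, and every feasible $a$ yields an estimator satisfying (3.6).

**Model weights.** Suppose that all scales equal one constant $s$, and let $\sum_ie^{-L_i}\le1$. Add $\kappa s\,(rL_{i_l}-\sum_jL_{i_j})$ to $\mathrm{pen}_{\mathbf i,l}$. This leaves the sum in (3.2) unchanged. The proof of (c) then gives (3.6) with $kL_i+\log r$ in place of $k\log(2N)$.

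## 4. The cost of not knowing the noise matrix

### 4.1. White noise of unknown level

The quantity $\|I_n-\Psi_m\|_F^2$ is the number of residual degrees of freedom of a smoother. Its minimum over the collection determines the optimal constant.

**Theorem 3.** *Let $X=I_n$ and $\Sigma=\sigma^2I_n$, with $\sigma>0$ unknown. Assume that $\|I_n-\Psi_m\|_{\rm op}\le1$ for all $m$, and that $\nu=\min_m\|I_n-\Psi_m\|_F^2$ is positive.*

*(a) For each integer $k\ge1$ there is an estimator $\tilde\beta$ such that, for all $\beta$, $\sigma$ and $u\geq0$, with probability at least $1-e^{-u}$,*
$$\|\tilde\beta-\beta\|^2\le\Big(1+\frac1k\Big)^2\,\frac n\nu\,\Big\{\min_m\mathcal R_m+32k\sigma^2\big(k\log(2M)+u\big)\Big\}.$$
*The bound holds in expectation with $u=0$.*

*(b) Suppose that one of the $\Psi_m$ is zero. If an estimator satisfies $\mathbb E\|\hat\beta-\beta\|^2\le a\min_m\mathcal R_m+\rho\sigma^2$ for all $\beta$ and $\sigma$, with $a\geq0$ and $0\le\rho\le n$, then*
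$$a\ge\frac n\nu\Big(1-\sqrt{\rho/n}\Big)^2 .$$

The norm condition holds for all symmetric smoothers with spectrum in $[0,1]$. These include projections, ridge estimators and splines, and by [8] they include all admissible linear estimators.

For least-squares estimators on arbitrary subspaces of maximal dimension $D<n$, the constant is $n/(n-D)$. The subspaces need not be nested or lie in a common proper subspace. Part (b) applies to each collection containing zero, and not only to a worst-case one.

### 4.2. A noise covariance known up to a factor

We now allow arbitrary correlations and arbitrary linear estimators.

**Theorem 4.** *Let $\mathcal C=\{\Sigma:\sigma^2I_n\preceq\Sigma\preceq\kappa\sigma^2I_n\}$, with $\sigma$ and $\kappa$ known.*

*(a) Let $X$ have full column rank. Put $\chi=\|X\|_{\rm op}\|X^\dagger\|_{\rm op}$ and $v=\sigma^2\|X^\dagger\|_{\rm op}^2$. For any $\Psi_1,\dots,\Psi_M$ and any integer $k\ge1$ there is an estimator $\tilde\beta$ such that, for all $\beta$, $\Sigma\in\mathcal C$ and $u\geq0$, with probability at least $1-e^{-u}$,*
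$$\|\tilde\beta-\beta\|^2\le\Big(1+\frac1k\Big)^2\Big\{\big(1+(\kappa-1)\chi\big)\min_m\mathcal R_m+50k\kappa^4v\big(k\log(2M)+u\big)\Big\}.$$
*The bound holds in expectation with $u=0$.*

*(b) Fix $\sigma=1$, $\kappa>1$ and $\chi\ge1$. For even $n$ let $X=\operatorname{diag}(1,\chi,\dots,1,\chi)$. There are four linear estimators with the following property. If estimators $\hat\beta_n$ satisfy $\mathbb E\|\hat\beta_n-\beta\|^2\le a_n\min_m\mathcal R_m+\rho_n$ for all $\beta$ and $\Sigma\in\mathcal C$, with $a_n,\rho_n\geq0$ and $\rho_n=o(n)$, then*
$$\liminf_n a_n\ge\max\Big\{\kappa,\ \frac{(\kappa-1)\chi}{16}\Big\}.$$

For $\chi=1$ both bounds equal $\kappa$. The upper bound $\kappa$ applies to the predictive risk under any design, by treating $X\beta$ as the parameter. For general $\chi$ the two bounds differ by a factor of at most 17.

The two frameworks of [4] thus behave differently. In regression, a small relative error on the covariance has a small effect on the constant. In an inverse problem, the worst-case constant stays bounded only if that error is $O(1/\chi)$.

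## 5. Conclusion

Under (2.1), and within the losses of Theorem 1, the attainable oracle inequalities are decided by first and second moments. We close with three questions.

- *Is linear identifiability needed?* No. Condition (G) replaces it, and is necessary. It asks that Gaussian explanations of the same data admit a common affine answer.
- *Can the factors $1+1/k$ and $\kappa$ in Theorem 1 be removed?* We do not know. In particular, the theorem does not cover independent errors whose variances have unbounded ratios.
- *Is the estimator practical?* It requires $N^{k+1}$ convex feasibility problems, each with infinitely many constraints, and then one convex minimization for each observation. We make no claim on running time. Closed-form penalties for Theorems 3 and 4 would be useful.

## 6. Appendix section

We use the entropy inequality
$$\mathbb E_\mu F\le v\,\mathrm{KL}(\mu,P)+v\log\mathbb E_Pe^{F/v}\qquad(v>0), \tag{6.1}$$
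valid when $\mathrm{KL}(\mu,P)$ is finite and the negative part of $F$ is $\mu$-integrable.

### Appendix 1: Proof of the main theorem

**Proof of (a).** Let $\hat t$ satisfy (2.2), and take configurations as in (G). Apply (6.1) conditionally on $\beta$ and integrate. For each $l$ this gives
$$\mathbb E_{\Pi_l}\big[\|\hat t(y)-T_{i_l}\beta\|^2-q_{i_l}\big]\le s_{i_l}(\Sigma_l)\mathcal J_l .$$
In particular $\hat t$ is square integrable under the common law of $y$. Let $B$ be its orthogonal projection on the affine maps. This projection does not depend on $l$. Since $\mathbb E_{\Pi_l}[T_{i_l}\beta\mid y]$ is affine in $y$, replacing $\hat t$ by $B$ does not increase the left side. Summing over $l$ gives (3.1).

**Proof of (b).** Fix a tuple. We drop the index $i_l$ from $X,T,q,s$ when it is clear.

*Step 1: mixtures.* An *atom* for a requirement is a triple $(\beta,\Sigma,\mu)$, where $\Sigma$ is in its class and $\mu$ is a law on $\mathbf R^n$ with $\mathrm{KL}(\mu,N(X\beta,\Sigma))<\infty$. Such a law has a density and finite second moments. A *mixture* $\Lambda$ is a finitely supported probability on atoms. Under $\Lambda$ one draws an atom, and then $y\sim\mu$.

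Put $\bar y=(1,y^T)^T$ and
$$S(\Lambda)=\mathbb E\,\bar y\bar y^T,\qquad K(\Lambda)=\mathbb E\,T\beta\,\bar y^T,\qquad c(\Lambda)=\kappa\,\mathbb E\big[s(\Sigma)\,\mathrm{KL}(\mu,N(X\beta,\Sigma))\big],$$
$$w(\Lambda)=\mathbb E\|T\beta\|^2-\mathbb E\,q(\beta,y,\Sigma)-c(\Lambda).$$
All four are linear in $\Lambda$. The matrix $S(\Lambda)$ belongs to the set $\mathcal S$ of positive definite matrices with first diagonal entry 1. Every element of $\mathcal S$ arises from a single atom with $\mu$ Gaussian.

Suppose that $\Lambda_1,\dots,\Lambda_r$ are mixtures for $i_1,\dots,i_r$ with the same matrix $S$. Put $\bar K=r^{-1}\sum_lK(\Lambda_l)$. We claim that
$$\sum_lw(\Lambda_l)-r\operatorname{tr}(\bar KS^{-1}\bar K^T)\le0. \tag{6.2}$$
Let $\Pi_l$ be the Gaussian law with the same mean and covariance of $(\beta,y)$ as $\Lambda_l$, and let $\Sigma_l=\mathbb E_{\Lambda_l}\Sigma$. By Lemma 2 in Appendix 2, $(\Pi_l,\Sigma_l)$ is a Gaussian configuration and $s(\Sigma_l)\mathcal J_l\le c(\Lambda_l)$. These configurations give $y$ the same law. The expectation of $q$ is unchanged, because of the form of $q$. Finally,
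$$\min_B\sum_l\mathbb E_{\Pi_l}\|B\bar y-T\beta\|^2=\sum_l\mathbb E_{\Pi_l}\|T\beta\|^2-r\operatorname{tr}(\bar KS^{-1}\bar K^T).$$
So (6.2) follows from (G).

*Step 2: multipliers.* Let $U_1,\dots,U_r$ be symmetric matrices of order $n+1$ with first diagonal entry 0, and let $V$ be a $d\times(n+1)$ matrix. Define
$$P(U,V)=\sup\Big\{\sum_lw(\Lambda_l)-r\operatorname{tr}\big((\bar K+V)S^{-1}(\bar K+V)^T\big)\Big\}.$$
The supremum is over $S\in\mathcal S$ and mixtures with $S(\Lambda_l)=S+U_l$ for all $l$.

These constraints can always be met, by taking $S=\operatorname{diag}(1,tI_n)$ with $t$ large. Hence $P>-\infty$ everywhere. The function $(K,S)\mapsto\operatorname{tr}(KS^{-1}K^T)$ is jointly convex, so $P$ is concave. By (6.2), $P(0,0)\le0$. Since $P(U,V)+P(-U,-V)\le2P(0,0)$, the function $P$ is finite everywhere.

It therefore has a supergradient at the origin. So there are symmetric matrices $\Phi_l$ and a matrix $B$ such that
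$$P(U,V)\le-\sum_l\langle\Phi_l,U_l\rangle-2r\langle B,V\rangle\qquad\text{for all }U,V .$$
Now take arbitrary mixtures $\Lambda_l$ and an arbitrary $S\in\mathcal S$. Choose $U_l=S(\Lambda_l)-S$ and $V=BS-\bar K$. After rearranging,
$$\sum_l\Big\{w(\Lambda_l)-2\langle B,K(\Lambda_l)\rangle+\langle\Phi_l,S(\Lambda_l)\rangle\Big\}\le\sum_l\langle\Phi_l-B^TB,S\rangle. \tag{6.3}$$

*Step 3: penalties.* Put $\varphi_l(y)=\bar y^T(\Phi_l-B^TB)\bar y$. The $l$-th term on the left of (6.3) equals
$$\mathbb E_{\Lambda_l}\big[\|B\bar y-T\beta\|^2+\varphi_l(y)-q\big]-c(\Lambda_l).$$
Let $\gamma_l$ be its supremum over $\Lambda_l$. The mixtures in (6.3) vary independently, so each $\gamma_l$ is finite. Letting $S$ tend to $\bar y\bar y^T$, for a fixed point $y$, gives $\sum_l\gamma_l\le\sum_l\varphi_l(y)$. Hence $\mathrm{pen}_{\mathbf i,l}=\varphi_l-\gamma_l$ satisfies (3.2).

Put $B_{\mathbf i}(y)=B\bar y$. Fix $l,\beta,\Sigma$, and write $v=\kappa s(\Sigma)$, $P_0=N(X\beta,\Sigma)$ and
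$$F(y)=\|B\bar y-T\beta\|^2+\mathrm{pen}_{\mathbf i,l}(y)-q(\beta,y,\Sigma).$$
Single atoms give $\mathbb E_\mu F\le v\,\mathrm{KL}(\mu,P_0)$ whenever the right side is finite. Choose $d\mu/dP_0$ proportional to $e^{F/v}\mathbf 1_{\|y\|\le t}$. We obtain $\mathbb E_{P_0}[e^{F/v}\mathbf 1_{\|y\|\le t}]\le1$. Letting $t\to\infty$ proves (3.3).

**Proof of (c).** This part rests on a deterministic fact.

**Lemma 1.** *Under (3.2), for every $y$, the function Crit has a unique minimizer $\tilde t$, and $\mathrm{Crit}(\tilde t)\le0$.*

*Proof.* Put $\alpha=1-1/r$ and $G_i(x)=\sup_t\{\alpha\|x-t\|^2-\psi_i(t)\}$. The function $\psi_i(t)-\alpha\|t\|^2$ is strongly convex, and $G_i(x)-\alpha\|x\|^2$ is its convex conjugate at $-2\alpha x$. So the supremum is attained at a unique point $t_i(x)$. Moreover $G_i$ is finite, strongly convex and differentiable, with gradient $2\alpha(x-t_i(x))$.

It follows that $\mathrm{Crit}=\max_iG_i$ has a unique minimizer $\tilde t$. It is measurable in $y$, since Crit is measurable in $y$ and continuous in $x$. Write $t_i=t_i(\tilde t)$. The optimality condition provides a probability vector $\pi$, supported on the indices attaining the maximum, such that $\tilde t=\sum_i\pi_it_i$.

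Draw $i_1,\dots,i_r$ independently from $\pi$, and put $\bar t=r^{-1}\sum_lt_{i_l}$. By the definition of $\psi_i$ and by (3.2),
$$\frac1r\sum_l\psi_{i_l}(t_{i_l})\ \ge\ \frac1r\sum_l\|B_{\mathbf i}(y)-t_{i_l}\|^2\ \ge\ \frac1r\sum_l\|\bar t-t_{i_l}\|^2 .$$
Taking expectations over the draw gives $\sum_i\pi_i\psi_i(t_i)\ge\alpha\sum_i\pi_i\|\tilde t-t_i\|^2$. This says that $\mathrm{Crit}(\tilde t)=\sum_i\pi_iG_i(\tilde t)\le0$. ∎

By Lemma 1, $\frac k{k+1}\|\tilde t-T_i\beta\|^2\le\psi_i(T_i\beta)$ for all $i$, $\beta$ and $y$. The right side is a maximum of $rN^k\le(2N)^k$ terms, each controlled by (3.3). Bounding the exponential of the maximum by the sum of the exponentials gives (3.5). The inequalities of Markov and Jensen give the remaining statements. ∎

### Appendix 2: An inequality for mixtures of noise covariances and its proof

**Lemma 2.** *Let $\Lambda$ be a mixture for a requirement satisfying (2.1). Let $\Pi$ be the Gaussian law with the same mean and covariance of $(\beta,y)$, and let $\bar\Sigma=\mathbb E_\Lambda\Sigma$. Then $(\Pi,\bar\Sigma)$ is a Gaussian configuration, and its cost satisfies $s(\bar\Sigma)\,\mathcal J\le c(\Lambda)$.*

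*Proof.* We first rewrite the Laplace transform of a Gaussian quadratic form. Let $f(\xi)=f_0+b^T\xi+\frac12\xi^TH\xi$ with $H$ symmetric. Let $v>0$ and $\Omega=\Sigma/v$, and assume $H\prec\Omega^{-1}$. Then
$$v\log\mathbb E_{N(0,\Sigma)}e^{f/v}=f_0+\tfrac12b^T(\Omega^{-1}-H)^{-1}b+\tfrac12\operatorname{tr}\big(\Sigma\,g_\Omega(H)\big), \tag{6.4}$$
where
$$g_\Omega(H)=H+\int_0^1t\,H(\Omega^{-1}-tH)^{-1}H\,dt .$$
Indeed, the usual formula has $-\frac v2\log\det(I-\Omega H)$ as its last term, and
$$-\frac d{dt}\log\det(I-t\Omega H)=\operatorname{tr}(\Omega H)+t\operatorname{tr}\big(\Omega H(\Omega^{-1}-tH)^{-1}H\big).$$
Regard $\Sigma$ and $\Omega$ as separate variables on the right of (6.4). That expression is affine in $\Sigma$. It is also nondecreasing in $\Omega$, because matrix inversion reverses the order.

We turn to the lemma. By convexity, $\bar\Sigma$ is in the class. The conditional covariance $W$ of $y$ given $\beta$ under $\Pi$ is the residual covariance of the affine regression of $y$ on $\beta$ under $\Lambda$. It dominates the average covariance of the laws $\mu$, so it is nonsingular.

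Put $\xi=y-X\beta$, $\bar s=s(\bar\Sigma)$ and $\bar\Omega=\bar\Sigma/\bar s$. Let $f(\beta,\xi)$ be $\bar s$ times the logarithm of the conditional density of $\xi$ given $\beta$ under $\Pi$, relative to $N(0,\bar\Sigma)$. This is a polynomial of degree at most two in $(\beta,\xi)$. Therefore
$$\mathbb E_\Lambda f=\mathbb E_\Pi f=\bar s\,\mathcal J .$$
Its Hessian in $\xi$ is $H=\bar\Omega^{-1}-\bar sW^{-1}\prec\bar\Omega^{-1}$, which does not depend on $\beta$. Since $e^{f/\bar s}$ is a density, (6.4) vanishes at $(\bar\Sigma,\bar s)$ for every $\beta$.

Now take an atom $(\beta,\Sigma,\mu)$, and put $v=\kappa s(\Sigma)$. By (2.1), $\Omega=\Sigma/v\preceq\bar\Omega$. Replacing $\Omega$ by $\bar\Omega$ in (6.4), and using the vanishing just noted, we obtain
$$v\log\mathbb E_{N(0,\Sigma)}e^{f(\beta,\cdot)/v}\le\tfrac12\operatorname{tr}\big((\Sigma-\bar\Sigma)\,g_{\bar\Omega}(H)\big).$$
By (6.1),
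$$\mathbb E_\mu f\le\kappa s(\Sigma)\,\mathrm{KL}(\mu,N(X\beta,\Sigma))+\tfrac12\operatorname{tr}\big((\Sigma-\bar\Sigma)\,g_{\bar\Omega}(H)\big).$$
Average over the atoms. The trace term has mean zero, and the lemma follows. ∎

### Appendix 3: Proofs of Theorems 2, 3 and 4

For a random vector $Y$ write $[\![Y]\!]=(\mathbb E\|Y\|^2)^{1/2}$. If $S=\mathbb EYY^T$ is nonsingular and $g$ is a real function on $[0,\infty)$, put
$$g[Y]=g(S^{1/2})S^{-1/2}Y .$$
This is a linear function of $Y$, whose matrix depends only on the law of $Y$.

**Lemma 3.** *If $g$ is $L$-Lipschitz and $g(0)=0$, then $[\![g[Y]-g[Y']]\!]\le L[\![Y-Y']\!]$.*

*Proof.* Choose an orthonormal basis of the subspace of $L^2$ spanned by the coordinates of $Y$ and $Y'$. The two vectors become matrices, $[\![\cdot]\!]$ becomes the Frobenius norm, and $g[\cdot]$ applies $g$ to the singular values.

Extend $g$ to an odd function, which is still $L$-Lipschitz. The symmetric matrix $A=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$ satisfies $g(A)=\begin{pmatrix}0&g[Y]\\g[Y]^T&0\end{pmatrix}$. Define $A'$ likewise. With eigenpairs $(\lambda_j,e_j)$ of $A$ and $(\lambda'_h,e'_h)$ of $A'$,
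$$\|g(A)-g(A')\|_F^2=\sum_{j,h}\big(g(\lambda_j)-g(\lambda'_h)\big)^2(e_j^Te'_h)^2\le L^2\|A-A'\|_F^2 .\qquad∎$$

All three proofs apply Theorem 1 with the identity as design, and we write $\theta$ for the parameter. The next lemma is the Gaussian case of Talagrand's transport inequality [18].

**Lemma 4.** *Under a Gaussian configuration of cost $\mathcal J$ there is $\xi\sim N(0,\Sigma)$, independent of $\theta$, such that $[\![y-\theta-\xi]\!]^2\le2\|\Sigma\|_{\rm op}\,\mathcal J$.*

*Proof.* Write $\Sigma^{-1/2}(y-\theta)=b(\theta)+W^{1/2}z$, with $z$ standard Gaussian and independent of $\theta$. Take $\xi=\Sigma^{1/2}z$. If $w_j$ are the eigenvalues of $W$, then
$$[\![y-\theta-\xi]\!]^2\le\|\Sigma\|_{\rm op}\Big([\![b]\!]^2+\sum_j(\sqrt{w_j}-1)^2\Big),\qquad 2\mathcal J=[\![b]\!]^2+\sum_j(w_j-1-\log w_j).$$
We conclude with $(\sqrt w-1)^2\le w-1-\log w$. ∎

To check (G), we take configurations $(\Pi_l,\Sigma_l)$ for models $m_l$, with a common law of $y$. Let $\xi_l$ be given by Lemma 4, and put
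$$y_l=\theta+\xi_l,\qquad D_l=[\![y-y_l]\!],\qquad S=\mathbb Eyy^T,\qquad S_l=\mathbb Ey_ly_l^T=\Gamma_l+\Sigma_l,$$
where $\Gamma_l=\mathbb E_{\Pi_l}\theta\theta^T$. In a term indexed by $l$, expectations are under $\Pi_l$. We write $\operatorname{av}$ for the average over $l$, and $\bar\Sigma=\operatorname{av}\Sigma_l$.

**Proof of Theorem 2.** Let $Y$ have second moment matrix $S_Y\succeq\Sigma_l$. For a matrix $B$ put
$$f_l(B,Y)=\big(\operatorname{tr}\Sigma_l-[\![\Sigma_lS_Y^{-1}Y]\!]^2\big)+[\![(I-B)Y-\Sigma_lS_Y^{-1}Y]\!]^2 .$$
Both terms are nonnegative. Their sum is the average risk of the linear estimator with matrix $B$, for noise covariance $\Sigma_l$ and a signal with second moment matrix $S_Y-\Sigma_l$.

Let $y'$ be $y$ plus an independent centred Gaussian vector of covariance
$$Z=\kappa\delta^2I+\delta^{-2}\sum_l\mathbb E(y-y_l)(y-y_l)^T.$$
Put $S'=S+Z$ and $\zeta^2=\operatorname{tr}Z$. For a unit vector $e$, let $\epsilon=[\![e^T(y-y_l)]\!]$. The triangle inequality gives
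$$e^TSe\ge e^T\Sigma_le-2\sqrt\kappa\,\epsilon\ge e^T\Sigma_le-\kappa\delta^2-\epsilon^2/\delta^2 .$$
Hence $S'\succeq\Sigma_l$ for every $l$. Also $[\![y'-y_l]\!]\le2\zeta$.

Draw $l$ uniformly, then a signal from $N(0,S'-\Sigma_l)$, and add noise of covariance $\Sigma_l$. The data are $N(0,S')$ whatever $l$ is. The Bayes estimator is therefore linear, with matrix $B=I-\bar\Sigma S'^{-1}$. The hypothesis on $\hat\beta$ yields
$$\operatorname{av}f_l(B,y')\le a\operatorname{av}f_l(\Psi_{m_l},y')+\rho. \tag{6.5}$$

Lemma 3, with $g(t)=\min(t,1/t)$, shows that $[\![S'^{-1}y'-S_l^{-1}y_l]\!]\le2\zeta$. Both vectors have norm at most $\sqrt n$. Let $A$ be any matrix with $\|I-A\|_{\rm op}\le\kappa$, as is the case for $B$ and the $\Psi_m$. Then each of $f_l(A,y')$ and $f_l(A,y_l)$ is at most $1+\delta$ times the other, plus
$$4\kappa^2\zeta\sqrt n+16(1+1/\delta)\kappa^2\zeta^2\le C\omega,\qquad\omega=\delta n+\delta^{-3}\sum_lD_l^2 .$$
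Moreover $[\![By-\theta]\!]\le f_l(B,y_l)^{1/2}+(1+\kappa)D_l$. Combining these bounds with (6.5),
$$\operatorname{av}[\![By-\theta]\!]^2\le(1+\delta)^3\big(a\operatorname{av}\mathbb E_{\Pi_l}\mathcal R_{m_l}(\theta,\Sigma_l)+\rho\big)+C\omega .$$
By Lemma 4, $\omega\le\delta n+2\kappa r\delta^{-3}\operatorname{av}\mathcal J_l$. So (G) holds with $q_m=(1+\delta)^3(a\mathcal R_m+\rho)+C\delta n$ and $s_m=Cr\delta^{-3}$. Apply Theorem 1 with $k=\lceil1/\delta\rceil$. ∎

**Proof of Theorem 3(a).** Let $\mathcal A$ be the set of matrices $A$ with $\|A\|_{\rm op}\le1$ and $\|A\|_F^2=\nu$. Put
$$\tau(Y)=\nu^{-1/2}\min_{A\in\mathcal A}[\![AY]\!],\qquad g_\tau(t)=(t-\tau^2/t)_+,\qquad x(Y)=g_{\tau(Y)}[Y].$$
We verify (G) with the rule $B(y)=x(y)$, which depends only on the law of $y$.

The function $\tau$ is $\nu^{-1/2}$-Lipschitz, and $g_\tau(t)$ is 2-Lipschitz in each of $t$ and $\tau$. By Lemma 3,
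$$[\![x(y)-x(y_l)]\!]\le2D_l+2\sqrt{n/\nu}\,D_l\le4\sqrt{n/\nu}\,D_l. \tag{6.6}$$

Fix $l$. Write $\Sigma_l=\sigma^2I$, $\tau=\tau(y_l)$ and $A_m=I-\Psi_{m_l}$. Since $S_l=\Gamma_l+\sigma^2I$,
$$\nu(\tau^2-\sigma^2)=\min_{A\in\mathcal A}\operatorname{tr}(A\Gamma_lA^T)\ge0.$$
A multiple of $A_m$ by a factor in $(0,1]$ lies in $\mathcal A$. Consequently
$$\operatorname{tr}(A_mS_lA_m^T)\ge\nu\tau^2,\qquad\bar{\mathcal R}:=\mathbb E_{\Pi_l}\mathcal R_{m_l}\ge\nu(\tau^2-\sigma^2). \tag{6.7}$$

Define $f(A,v)=\operatorname{tr}(AS_lA^T)-2v\operatorname{tr}A+nv$, so that $f(A,\sigma^2)=[\![(I-A)y_l-\theta]\!]^2$. We have $x(y_l)=(I-A_*)y_l$ with $A_*=\min(I,\tau^2S_l^{-1})$. The difference $\Delta(v)=f(A_*,v)-f(A_m,v)$ is affine in $v$, and we bound it at two points.

In an eigenbasis $(\lambda_j,e_j)$ of $S_l$,
$$f(A,\tau^2)\ge n\tau^2+\sum_j\big(\lambda_j\|Ae_j\|^2-2\tau^2\|Ae_j\|\big).$$
So $A_*$ minimizes $f(\cdot,\tau^2)$ among contractions, and $\Delta(\tau^2)\le0$. Next, $f(A_*,0)\le n\tau^2$, so (6.7) gives $\Delta(0)\le(n-\nu)\tau^2$. Interpolating at $\sigma^2\in[0,\tau^2]$,
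$$\Delta(\sigma^2)\le(n-\nu)(\tau^2-\sigma^2)\le\frac{n-\nu}\nu\,\bar{\mathcal R}.$$
Thus $[\![x(y_l)-\theta]\!]^2\le(n/\nu)\bar{\mathcal R}$. By (6.6) and Lemma 4,
$$[\![x(y)-\theta]\!]^2\le\frac n\nu\Big\{\Big(1+\frac1k\Big)\bar{\mathcal R}+32(k+1)\sigma^2\mathcal J_l\Big\}.$$
Hence (G) holds with $q_m=(1+1/k)(n/\nu)\mathcal R_m$ and $s_m=32(k+1)(n/\nu)\sigma^2$. Theorem 1 applies with $\kappa=1$. ∎

**Proof of Theorem 3(b).** Taking $\beta=0$ and $\sigma=1$ shows that $[\![\hat\beta]\!]\le\sqrt\rho$ when $y\sim N(0,I)$. The data have this same law when $\sigma<1$ and $\beta\sim N(0,(1-\sigma^2)I)$. Choose $m$ attaining $\nu$. Then
$$\sqrt{n(1-\sigma^2)}-\sqrt\rho\le[\![\hat\beta-\beta]\!]\le\Big(a\big((1-\sigma^2)\nu+\sigma^2\|\Psi_m\|_F^2\big)+\rho\sigma^2\Big)^{1/2}.$$
Let $\sigma\to0$. ∎

**Proof of Theorem 4(a).** After rescaling, $\sigma=1$ and $\|X^\dagger\|_{\rm op}=1$. Put
$$Q=(X^\dagger)^TX^\dagger+I-XX^\dagger,\qquad\text{so that}\quad\chi^{-2}I\preceq Q\preceq I .$$
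We estimate $Q^{1/2}\theta$ from $y\sim N(\theta,\Sigma)$, for $\theta\in\mathbf R^n$, and compare with the estimators $Q^{1/2}X\Psi_my$. Let $\mathcal R'_m$ be their risks. When $\theta=X\beta$ we have $\mathcal R'_m=\mathcal R_m$, and $\tilde\beta=X^\dagger Q^{-1/2}\tilde t$ satisfies $\|\tilde\beta-\beta\|\le\|\tilde t-Q^{1/2}\theta\|$. So it suffices to treat this problem.

Write $[\![Y]\!]_Q=[\![Q^{1/2}Y]\!]$ and $(Y,Y')_Q=\mathbb E\,Y^TQY'$. Put $\eta=\kappa-1$ and $F_l=\Sigma_l-\bar\Sigma$. Then $\|F_l\|_{\rm op}\le\eta$ and $\operatorname{av}F_l=0$.

With $g(t)=\min(t,1/t)$, let $h=g[y]$ and $h_l=g[y_l]=S_l^{-1}y_l$. By Lemma 3, $[\![h-h_l]\!]\le D_l$. We verify (G) with the rule $B(y)=Q^{1/2}x$, where $x=y-\bar\Sigma h$.

*The Wiener filters.* Let $A_l=I-\Sigma_lS_l^{-1}$. The error $A_ly_l-\theta$ is orthogonal in $L^2$ to all linear functions of $y_l$. Its second moment matrix is $P_l=A_l\Sigma_l$, and $P_l\succeq A_l\Sigma_lA_l^T$. Put $b_l=\operatorname{tr}(QP_l)$. Then
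$$b_l\le\mathbb E_{\Pi_l}\mathcal R'_{m_l},\qquad\|QA_l\|_F^2\le b_l,\qquad\operatorname{tr}P_l\le\chi^2b_l .$$
By the Cauchy–Schwarz inequality,
$$|\operatorname{tr}(F_lQA_l)|=|\operatorname{tr}(\Sigma_l^{-1}F_lQP_l)|\le\eta\sqrt{b_l\operatorname{tr}P_l}\le\eta\chi\,b_l. \tag{6.8}$$

*The error of the rule.* We have
$$x-\theta=(A_ly_l-\theta)+F_lh_l+\big\{y-y_l+\bar\Sigma(h_l-h)\big\}.$$
The first two terms are orthogonal, and the third has norm at most $(1+\kappa)D_l$. Replacing $F_lh_l$ by $F_lh$ costs at most $\eta D_l$. Put $b=\operatorname{av}b_l$, $D^2=\operatorname{av}D_l^2$ and $\Delta^2=\operatorname{av}[\![F_lh]\!]_Q^2$. Minkowski's inequality gives
$$\big(\operatorname{av}[\![x-\theta]\!]_Q^2\big)^{1/2}\le(b+\Delta^2)^{1/2}+2\kappa D. \tag{6.9}$$

*A bound on $\Delta$.* The law of $(y,h)$ does not depend on $l$, and $\operatorname{av}F_l=0$. Hence
$$\Delta^2=\operatorname{av}\,(F_lh,\ \Sigma_lh-y)_Q .$$
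Now
$$\Sigma_lh-y=-A_ly+\big\{\Sigma_l(h-h_l)+\Sigma_lS_l^{-1}(y_l-y)\big\},$$
and the term in braces has norm at most $2\kappa D_l$.

Also $\mathbb E\,yh^T=I-E$, where $E=(I-S)_+$. If $e_j$ is a unit eigenvector of $S$ with eigenvalue $t_j^2<1$, then $1-t_j\le[\![e_j^T(y-y_l)]\!]$, because $S_l\succeq I$. It follows that $\|E\|_F\le2D_l$. Since $(F_lh,A_ly)_Q=\operatorname{tr}(F_lQA_l(I-E))$, inequality (6.8) gives
$$\Delta^2\le\eta\chi b+2\eta D\sqrt b+2\kappa D\Delta .$$
The first two terms sum to at most $(\sqrt{\eta\chi b}+\sqrt\eta\,D)^2$. Therefore $\Delta\le\sqrt{\eta\chi b}+3\kappa D$.

*Conclusion.* By (6.9) and Lemma 4,
$$\operatorname{av}[\![x-\theta]\!]_Q^2\le\Big(\sqrt{(1+\eta\chi)b}+5\kappa D\Big)^2\le\Big(1+\frac1k\Big)(1+\eta\chi)\,b+50(k+1)\kappa^3\operatorname{av}\mathcal J_l .$$
So (G) holds with $q_m=(1+1/k)(1+\eta\chi)\mathcal R'_m$ and $s_m=50(k+1)\kappa^3$. Apply Theorem 1. ∎

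**Proof of Theorem 4(b).** We work with $\theta=X\beta$. The loss matrix is $Q=\operatorname{diag}(1,\chi^{-2},\dots,1,\chi^{-2})$, and $\operatorname{tr}Q\ge n/2$.

The first two estimators of $\theta$ are $0$ and $(1-1/\kappa)y$. The data are $N(0,\kappa I)$ when $\theta=0$ and $\Sigma=\kappa I$. They have the same law when $\theta\sim N(0,(\kappa-1)I)$ and $\Sigma=I$. As in the proof of Theorem 3(b),
$$\sqrt{(\kappa-1)\operatorname{tr}Q}-\sqrt{\rho_n}\le\Big(a_n\frac{\kappa-1}\kappa\operatorname{tr}Q+\rho_n\Big)^{1/2}.$$
Hence $\liminf a_n\ge\kappa$.

For the second bound put $c=(\kappa+1)/2$, $\gamma=(\kappa-1)/2$ and
$$\Sigma_\pm=\begin{pmatrix}c&\pm\gamma\\\pm\gamma&c\end{pmatrix},\qquad v_\pm=\begin{pmatrix}\mp1/\chi\\1\end{pmatrix}.$$
The eigenvalues of $\Sigma_\pm$ are $1$ and $\kappa$. Draw one sign uniformly. Independently in each of the $n/2$ blocks of two coordinates, let the noise be $N(0,\Sigma_\pm)$ and the signal be $v_\pm$ times an $N(0,\gamma\chi)$ variable.

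For both signs, each block of data has covariance $\operatorname{diag}(c+\gamma/\chi,\ c+\gamma\chi)$. The sign is thus independent of $y$. The posterior mean of the first signal coordinate of a block is $\frac{\gamma/\chi}{c+\gamma/\chi}$ times the first data coordinate. Its mean squared error is
$$\frac{c\gamma/\chi}{c+\gamma/\chi}\ge\frac\gamma{2\chi}.$$

The last two estimators apply $v_\pm(v_\pm^T\Sigma_\pm^{-1}v_\pm)^{-1}v_\pm^T\Sigma_\pm^{-1}$ to each block. We have $v_\pm^T\Sigma_\pm^{-1}v_\pm\ge c/\kappa\ge1/2$. So the estimator with the correct sign has risk at most $4/\chi^2$ per block. Integrating the assumed inequality gives
$$\frac n2\cdot\frac\gamma{2\chi}\le a_n\,\frac n2\cdot\frac4{\chi^2}+\rho_n ,$$
and therefore $\liminf a_n\ge(\kappa-1)\chi/16$. ∎
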